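# Superadditive formulations are instance-optimal for integer equality knapsacks of bounded cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the nonnegative integer solutions to a system of knapsack equations in which every solution uses at most $K$ items. This situation arises when disjoint cardinality constraints cover all variables. A function of the columns yields a valid inequality once it satisfies a suitable finite list of superadditivity conditions, and every such list gives a linear extended formulation. We prove that, for fixed $K$ and for every instance, the best of these formulations is within a constant factor of the smallest linear extended formulation. It also stays within a constant factor of the smallest formulation with convex constraints of bounded dimension, such as second-order cones. For multiple-choice equality sets with a fixed number $r\ge3$ of groups, the lower bound extends to constant-factor approximations for nonnegative costs. For a $0-1$ knapsack inequality whose variables are partitioned into a fixed number $r\geq 3$ of generalized upper bounds, we prove optimality up to a factor logarithmic in the largest coefficient.

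## 1 Introduction

Wolsey [22] observed in 1977 that a superadditive lifting function makes lifting independent of the order of the variables. Gu et al. [13] turned this observation into a general method for generating cuts. Zeng and Richard [24] carried the method to knapsack problems with disjoint cardinality constraints, where the functions are multidimensional. Their starting point is that superadditivity need only be verified for some pairs of arguments, and they identify the shortening of this list as a key step in handling several constraints.

In this paper, we ask how short the list can be, and whether some other method could describe the convex hull more economically. We consider

$$S=\Big\{x\in\mathbb Z^n_+:\ \sum_{j=1}^nA_jx_j=b\Big\},\qquad\text{where }\sum_{j=1}^n x_j\le K\text{ for all }x\in S.\tag{1}$$

The columns $A_j$ and the vector $b$ belong to $\mathbb Z^m$, and we write $PS=\operatorname{conv}(S)$. There is no restriction on $m$ or on the signs and sizes of the entries. Knapsack equations in integer variables, together with cardinality constraints $\sum_{j\in N_i}x_j\le K_i$ on a partition of the variables, take this form with $K=\sum_iK_i$ once slack variables are added.

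We also consider the $0-1$ knapsack set with generalized upper bounds (GUBs)

$$S_r=\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^na_jx_j\le b,\quad\sum_{j\in N_i}x_j\le1,\ i=1,\dots,r\Big\},\tag{2}$$

where $N_1,\dots,N_r$ partition the variables and the data are integers of arbitrary sign. Its convex hull is $PS_r$. We assume throughout that $n\ge1$ and that each variable is positive in some solution, since the other variables can be deleted.

Let $\sigma$ be the least number of superadditivity conditions on a function $g$ that force $\sum_jg(A_j)x_j\le g(b)$ to be valid. Such conditions give a linear formulation with $\sigma+n$ inequalities. Our main result is the converse: for fixed $K$, the smallest linear extended formulation of every polytope $PS$ has

$$\Theta(\sigma+n)$$

inequalities, with constants that depend only on $K$. The conditions we construct are the transitions of a dynamic program. On no instance of (1), therefore, does linear programming gain more than a constant factor over the best dynamic program. Moreover, for fixed $K$, a formulation of nearly minimum size can be computed in polynomial time.

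The upper bound combines superadditive duality [17] with the formulations that Martin et al. [16] derive from dynamic programs. Lower bounds for arbitrary linear formulations begin with Yannakakis [23] and Fiorini et al. [8]. Pokutta and Van Vyve [18] and Avis and Tiwary [4] found knapsack polytopes that need $2^{\Omega(\sqrt n)}$ inequalities, and a recent preprint [25] obtains an exponent linear in $n$. For bounded cardinality, Gajarský et al. [9] constructed graphs whose stable sets of size $K$ need $n^{\Omega(\sqrt K)}$ inequalities. Faenza et al. [7] studied the tightness of formulations based on treewidth. Jerrum and Snir [15] and Berkholz and Vinall-Smeeth [5] bounded the size of circuits that model dynamic programs.

These lower bounds concern specially chosen instances. Ours must hold whatever additive relations the columns satisfy, including relations that a dynamic program over partial sums cannot use. The main work is to show that a linear program cannot use them either.

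The proof borrows several ideas. We test a slack matrix against a signed density, as in Chan et al. [6] and Rothvoß [21], and we split sets into well-spread pieces, as in Göös et al. [11]. Our second moment estimate for random dilations is of the kind used by Alon and Peres [1]. The link between local consistency and trees is modeled on the tree projection theorem of Goodman and Shmueli [10]. The use of iterated covering graphs comes from proofs of the Ribes–Zalesskii theorem; see Herwig and Lascar [14] and Auinger [3].

In Section 2, we define the formulations being compared and state the main results. In Section 3, we bound $\sigma$ by the size of a largest *scattered* set of solutions. In Section 4, we construct distributions that are locally consistent but contain no solution. In Section 5, we use them to show that large scattered sets force large formulations. In Section 6, we apply this bound to $PS$ and $PS_r$.

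## 2 Superadditive Formulations and Convex Formulations

Section 2.1 derives a linear formulation from a list of conditions. Section 2.2 describes the wider class of formulations to which our lower bounds apply, and Section 2.3 states the results. We write $[k]=\{1,\dots,k\}$ and $y(I)=\sum_{\ell\in I}y_\ell$. The expression $\mathbf 1[\cdot]$ equals 1 if the statement in brackets holds and 0 otherwise.

### 2.1 Sufficient Sets of Conditions

To treat (1) and (2) together, write $u\preceq v$ if $u_i=v_i$ in each equation row and $u_i\le v_i$ in each inequality row. Both sets have the form $\{x\in\mathbb Z^n_+:Ax\preceq b\}$. In (2), the column of $j\in N_i$ is $(a_j,e_i)$, where $e_i$ is a unit vector, and the right-hand side is $(b,1,\dots,1)$.

**Definition 1.** A *condition* is a triple $(u,v,w)$ of integer vectors with $u+v\preceq w$. A real-valued function $g$ with $g(0)=0$ *satisfies* it if $g(u)+g(v)\le g(w)$. A finite set $\mathcal C$ of conditions is *sufficient* if $\sum_jg(A_j)x_j\le g(b)$ is valid whenever $g$ satisfies $\mathcal C$. The least size of a sufficient set is $\sigma$.

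For a polytope $P$, let $\operatorname{xc}(P)$ be the least $M\ge1$ such that $P$ is an affine image of a polyhedron defined by $M$ inequalities and any number of equations.

**Proposition 1.** *The convex hull $P$ of (1) or (2) satisfies $\operatorname{xc}(P)\le\sigma+n$.*

*Proof.* Let $\mathcal C$ be sufficient. Associate a formal basis vector $\langle u\rangle$ with each $u\neq0$, and put $\langle0\rangle=0$. Consider the finite linear system

$$\sum_jx_j\langle A_j\rangle+\sum_{(u,v,w)\in\mathcal C}f_{uvw}\big(\langle w\rangle-\langle u\rangle-\langle v\rangle\big)=\langle b\rangle,\qquad x\ge0,\ f\ge0.\tag{3}$$

By sufficiency and Farkas' lemma, every integer solution $x$ extends to a solution of (3).

For the converse, let $\alpha\in\mathbb Z^n$. Superadditive duality [17, Chapter II.3] gives a real-valued superadditive function $g$, nondecreasing with respect to $\preceq$, such that $g(0)=0$, $g(A_j)\ge\alpha_j$ and $g(b)=\max\{\alpha x:x\in P\}$. Replacing each $\langle u\rangle$ in (3) with $g(u)$ gives $\alpha x\le g(b)$. Hence (3) projects onto $P$. □

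### 2.2 Formulations with Convex Constraints

**Definition 2.** For a convex set $Q$, let $\operatorname{xc}_D(Q)$ be the least $M\ge1$ such that $Q$ is an affine image of a set

$$F=\{v\in\mathcal A:\ \pi_i(v)\in C_i,\ i=1,\dots,M\},$$

where $\mathcal A$ is a finite-dimensional affine space, the maps $\pi_i:\mathcal A\to\mathbb R^D$ are affine, and the sets $C_i$ are convex. If there is no such $M$, the value is infinite.

We have $\operatorname{xc}_D\le\operatorname{xc}$. The case $D=3$ includes exponential cone programs and second-order cone programs, when size is measured by the total dimension of the cones. Larger values of $D$ include semidefinite programs with blocks of bounded order.

A *slack matrix* of $Q$ lists the values, at finitely many points of $Q$, of finitely many affine functions that are nonnegative on $Q$. The next statement is a form of the factorization theorems in [12, 23].

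**Proposition 2.** *If $\operatorname{xc}_D(Q)=M$ is finite, every slack matrix of $Q$ is a sum of $M$ nonnegative matrices of rank at most $D+1$.*

*Proof.* We may take $C_i=\pi_i(F)$. A relative interior point $v^0$ of $F$ then has $\pi_i(v^0)\in\operatorname{ri}C_i$ for all $i$.

Let $f$ be affine and nonnegative on $F$. The affine set $\{(\pi_1(v),\dots,\pi_M(v),f(v)):v\in\mathcal A\}$ misses the relatively open convex set $\prod_i\operatorname{ri}C_i\times(-\infty,0)$. By separation [20, Theorem 11.2], some affine function $\sum_if_i(u_i)-\lambda t$ vanishes on the first set and is positive on the second. Letting $t\to-\infty$ gives $\lambda\ge0$, and the point $v^0$ rules out $\lambda=0$.

After scaling, $f=\sum_if_i\circ\pi_i$ and $\sum_i\inf_{C_i}f_i\ge0$. By moving constants between the $f_i$, we make each $f_i$ nonnegative on $C_i$. Do this for every function in the slack matrix, and evaluate at fixed preimages of its points. The $i$th terms form a nonnegative matrix of rank at most $D+1$. □

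### 2.3 Main Results

**Theorem 3.** *For all $K,D\ge1$ there is $c>0$ such that every set of the form (1) satisfies*

$$c\,(\sigma+n)\le\operatorname{xc}_D(PS)\le\operatorname{xc}(PS)\le\sigma+n.$$

We call (1) a *multiple-choice set with $r$ groups* if its equations include $x(N_i)=1$ for a partition $N_1,\dots,N_r$ of the variables. For these sets the lower bound survives approximation.

**Theorem 4.** *For all $r\ge3$, $D\ge1$ and $\varepsilon\in(0,1]$ there is $c>0$ with the following property. Let $S$ be a multiple-choice set with $r$ groups, and let $Q\supseteq S$ be convex. If $\inf_{x\in Q}\alpha x\ge\varepsilon\min_{x\in S}\alpha x$ for all $\alpha\in\{0,1\}^n$, then $\operatorname{xc}_D(Q)\ge c\,\sigma$.*

**Theorem 5.** *For all $r\ge3$ and $D\ge1$ there is $c>0$ such that every set of the form (2) with $|a_j|,|b|\le\Delta$, where $\Delta\ge2$, satisfies*

$$c\Big(\frac{\sigma}{\log\Delta}+n\Big)\le\operatorname{xc}_D(PS_r)\le\operatorname{xc}(PS_r)\le\sigma+n.$$

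The bound on the cardinality is needed in Theorem 3. We show this with the counting argument of Jerrum and Snir [15].

**Example 1.** Let $S$ be the set of $q\times q$ permutation matrices, with $q\ge6$. Then $K=q$ and $\operatorname{xc}(PS)\le q^2$.

Let $\mathcal C$ be sufficient and fix $x\in S$. Start from $0$ and the columns used by $x$, and repeatedly add $w$ whenever $(u,v,w)\in\mathcal C$ and $u,v$ have been obtained. This process reaches $b$. Otherwise, the function equal to $0$ on the vectors obtained and to $-1$ elsewhere would satisfy $\mathcal C$ and cut off $x$.

Following larger summands down from $b$, we meet a condition whose vector $w$ is a sum of $s$ columns of $x$, with $q/3\le s\le2q/3$. A given $w$ arises in this way for at most $s!(q-s)!$ permutations. Hence $\sigma\ge2^{q/3}$. □

## 3 Deriving Sufficient Conditions from Trees

In this section, we build a sufficient set greedily. The obstruction to making it small will later serve as the certificate for the lower bound.

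Fix $k\ge3$. A *triad* is a partition of $[k]$ into three nonempty sets. A *tree* always has internal nodes of degree three and, unless stated otherwise, leaf set $[k]$. Deleting an internal node splits the leaves into a triad, as in the branch decompositions of Robertson and Seymour [19]. Two vectors $y,y'\in\mathbb Z^k$ *agree* on a triad if $y(I)=y'(I)$ for its three parts $I$.

**Definition 3.** A set $\mathcal B$ of triads is a *blocker* if it contains a triad of every tree. A finite set $H\subseteq\mathbb Z^k$ is *$\mathcal B$-scattered* if its members have the same total $y([k])$ and no two distinct members agree on a triad of $\mathcal B$. It is *scattered* if this holds for some blocker. We write $h(Z)$ for the largest size of a scattered subset of $Z$.

When $k=3$, every finite set with a common total is scattered. For larger $k$, it matters that different solutions may use different trees.

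**Example 2.** Let $p>2q$. Four groups contain, for $u=1,\dots,q$, the weights

$$\{u,\ up^2\},\qquad\{-u,\ up^3\},\qquad\{up,\ -up^2\},\qquad\{-up,\ -up^3\}.$$

The choices of one weight per group with total zero are $(u,-u,vp,-vp)$ and $(up^2,vp^3,-up^2,-vp^3)$. Pairing groups 1 and 2 for the first family, and groups 1 and 3 for the second, uses $O(q)$ conditions. Any single tree has a triad that takes at least $q^2$ values. □

**Proposition 6.** *Let $Z\subseteq\mathbb Z^k$ be finite with common total $\beta$. Let $u(I,s)$ be integer vectors such that*

$$u(I,y(I))+u(J,y(J))=u(I\cup J,y(I\cup J))\tag{4}$$

*for all $y\in Z$ and all disjoint nonempty $I,J\subseteq[k]$. Then some set of at most $3^k2^{3^k}h(Z)$ conditions implies*

$$\sum_{\ell=1}^kg\big(u(\{\ell\},y_\ell)\big)\le g\big(u([k],\beta)\big)\qquad\text{for all }y\in Z.$$

*Proof.* For each of the at most $2^{3^k}$ blockers $\mathcal B$, choose an inclusion-maximal $\mathcal B$-scattered set $Z_{\mathcal B}\subseteq Z$. Let $Z^0$ be their union. For each member of $Z^0$, take the at most $3^k$ conditions given by (4).

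Let $y\in Z$, and let $\mathcal B$ consist of the triads on which $y$ agrees with no member of $Z^0$. If $\mathcal B$ were a blocker, $y$ could be added to $Z_{\mathcal B}$, contradicting maximality. So some tree has no triad in $\mathcal B$.

Root this tree at leaf $k$. At each internal node, the condition (4) for $y$ and the leaf sets of the two children has been taken. The node next to the root also supplies the condition for $[k-1]$ and $\{k\}$. The sum of these conditions is the required inequality. □

We now apply Proposition 6 to (1). Choose a linear map $\Gamma:\mathbb Z^m\to\mathbb Z$ that is injective on the finite set

$$\mathcal U=\Big\{Ax:\ x\in\mathbb Z_+^n,\ \sum_jx_j\le K\Big\}.$$

Put $a_j=\Gamma(A_j)$ and $\beta=\Gamma(b)$. A vector $x\in\mathbb Z^n_+$ with $\sum_jx_j\le K$ lies in $S$ exactly when $\sum_ja_jx_j=\beta$.

For a vertex $x$ of $PS$ with $\sum_jx_j=k$, let $y(x)\in\mathbb Z^k$ list each $a_j$ exactly $x_j$ times, in increasing order of $j$. Let $Z_k$ be the set of these vectors. We put $h=\max_{3\le k\le K}h(Z_k)$, with $h=0$ if $K<3$.

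**Proposition 7.** *For (1), we have $\sigma\le n+K3^K2^{3^K}h$. The term $n$ can be omitted if no vertex has $\sum_jx_j=2$.*

*Proof.* It is enough to enforce the inequality at the vertices. Those with at most one item need no condition. Those with two items are handled by the $n$ conditions $(A_j,b-A_j,b)$. For $k\ge3$, apply Proposition 6 to $Z_k$, where $u(I,s)$ is the member of $\mathcal U$ with $\Gamma$-value $s$. □

## 4 Locally Consistent Distributions without a Solution

A formulation might exploit linear forms in the weights other than partial sums, such as $y_1-2y_3$. In this section, we construct one object that defeats any finite collection of such forms.

Let $L=\mathbb Z^k/\mathbb Z(1,\dots,1)$ and $V=L\otimes\mathbb Q$. These are the integer and the rational linear forms on vectors with total zero. Let $1_I\in L$ be the class of the incidence vector of $I$, and write $1_\ell$ for $1_{\{\ell\}}$. Note that $1_I=0$ only when $I=\emptyset$ or $I=[k]$. A subspace of $V$ *contains* a triad if it contains $1_I$ for the three parts $I$. Such a subspace has dimension at least two.

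**Proposition 8.** *Let $\mathcal B$ be a blocker. Let $\mathcal W$ be a finite family of subspaces of $V$ that includes the lines $\mathbb Q1_\ell$ and in which no member contains a triad of $\mathcal B$. Then there are a free abelian group $G$ of finite rank and, for each $W\in\mathcal W$, a random homomorphism $\varphi_W:W\cap L\to G$ with finitely many possible values, such that:*

*(i) for all $W,W'\in\mathcal W$, the restrictions of $\varphi_W$ and $\varphi_{W'}$ to $W\cap W'\cap L$ have the same distribution;*

*(ii) if $U_\ell$ is the set of possible values of $\varphi_{\mathbb Q1_\ell}(1_\ell)$, then $0\notin U_1+\dots+U_k$.*

The construction uses finite graphs $X$ in which each vertex $v$ has a label $W_v\in\mathcal W$. Write $[\xi,v]$ for the copy of $\xi\in W_v$ in $\bigoplus_vW_v$. Let $M(X)$ be the quotient of this space by the relations

$$[\xi,u]=[\xi,v]\qquad\text{for every edge }uv\text{ and every }\xi\in W_u\cap W_v.$$

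The map $[\xi,v]\mapsto\xi$ is well defined on $M(X)$. We call it the *sum map*.

The graph $X^+$ has a vertex $(v,\pi)$, labeled $W_v$, for each vertex $v$ and each set $\pi$ of edges of $X$. For each edge $e=uv$ and each $\pi$, it has an edge joining $(u,\pi)$ to $(v,\pi\triangle\{e\})$. Forgetting $\pi$ is a covering map from $X^+$ to $X$. Let $X_0$ be the complete graph on $\mathcal W$, with each vertex labeled by itself, and let $X_{p+1}=X_p^+$.

**Lemma 9.** *Let $I_1,\dots,I_q$ partition $[k]$ into $q\ge3$ nonempty sets, and let $p\ge q-2$. Suppose that vertices $v_1,\dots,v_q$ of $X_p$ satisfy $1_{I_a}\in W_{v_a}$ and*

$$\sum_{a=1}^q[1_{I_a},v_a]=0\quad\text{in }M(X_p).\tag{5}$$

*Then there is a tree with leaves $I_1,\dots,I_q$ such that each triad of $[k]$ that it induces is contained in a member of $\mathcal W$.*

*Proof.* We use induction on $q$. Put $X=X_{p-1}$ and write $v_a=(u_a,\pi_a)$.

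In the direct sum, the left side of (5) is a sum of relations, one for each edge of $X_p$. Given a vertex set $Y$ of $X_p$, keep only the components in $Y$ and project to $M(X)$. The relations of the edges inside $Y$ disappear. Thus

$$\sum_{a:\,v_a\in Y}[1_{I_a},u_a]=\sum_f[\xi_f,u_f]\quad\text{in }M(X).\tag{6}$$

Here $f$ ranges over the edges leaving $Y$, the vertex $u_f$ is the projection of the end of $f$ in $Y$, and $\xi_f$ lies in the labels of both ends. We use (6) in two ways.

First, let $\partial\pi$ be the set of vertices of odd degree in $\pi$. The set $\partial\pi\triangle\{u\}$ does not change along an edge of $X_p$. Let $Y$ consist of the vertices at which it takes the same value as at $v_1$. No edge leaves $Y$, so (6) and the sum map give $\sum_{v_a\in Y}1_{I_a}=0$. Hence $Y$ contains every $v_a$, and

$$\partial\pi_a\triangle\{u_a\}\ \text{ is independent of }a.\tag{7}$$

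Second, fix an edge $e=uv$ of $X$. Let $T_e=\{a:e\in\pi_a\}$ and $J_e=\bigcup_{a\in T_e}I_a$. Take for $Y$ the vertices whose second component contains $e$. All edges leaving $Y$ project to $e$. So (6) and the sum map give

$$1_{J_e}\in W_u\cap W_v,\qquad\sum_{a\in T_e}[1_{I_a},u_a]=[1_{J_e},u]\quad\text{in }M(X).\tag{8}$$

There are now two cases.

*Case (i): $2\le|T_e|\le q-2$ for some $e$.* Write $J=J_e$. From (8) and the projection of (5), we obtain

$$\sum_{a\in T_e}[1_{I_a},u_a]+[1_{[k]\setminus J},u]=0,\qquad\sum_{a\notin T_e}[1_{I_a},u_a]+[1_J,u]=0.$$

Each of these is a relation of the form (5) in $M(X_{p-1})$, with between $3$ and $q-1$ terms. By induction, each gives a tree. Delete the leaves $[k]\setminus J$ and $J$ and join their neighbors. The resulting tree has the required property.

*Case (ii): every $e$ has $|T_e|\le1$ or $|T_e|\ge q-1$.* This always holds when $q=3$. Let $\pi_0=\{e:|T_e|\ge q-1\}$. If $e\in\pi_a\triangle\pi_0$, then $T_e$ is $\{a\}$ or its complement. By (8), the labels of both ends of $e$ then contain $1_{I_a}$.

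By (7), the set $\partial(\pi_a\triangle\pi_0)\triangle\{u_a\}$ is independent of $a$. Its cardinality is odd, so it contains a vertex $u$. For each $a$, either $u=u_a$ or $u$ is an end of an edge of $\pi_a\triangle\pi_0$. Therefore $W_u$ contains every $1_{I_a}$, and any tree has the required property. □

*Proof of Proposition 8.* Let $X=X_{k-2}$. Let $G\subseteq M(X)$ be the group generated by the elements $[\xi,v]$ with $\xi\in W_v\cap L$. It is finitely generated and torsion-free. Define $\varphi_W(\xi)=[\xi,v]$, where $v$ is chosen uniformly among the vertices labeled $W$.

Because $X$ covers $X_0$, the edges between the vertices labeled $W$ and those labeled $W'\neq W$ form a perfect matching. This proves (i). If (ii) failed, Lemma 9 would give a tree with no triad in $\mathcal B$, which is impossible for a blocker. □

## 5 A Lower Bound from Scattered Sets

In this section, we show that a family of cover-type inequalities is expensive to describe on every scattered set. We say that a tuple $Y=(Y_1,\dots,Y_k)$ of subsets of $\mathbb Z$ *avoids* $\beta$ if

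$$|y_1+\dots+y_k-\beta|\ge8k\qquad\text{for all }y\in Y_1\times\dots\times Y_k.$$

The margin $8k$ is needed only for Theorem 5.

**Theorem 10.** *For all $k\ge3$, $D\ge1$ and $\varepsilon\in(0,1]$ there is $c>0$ with the following property. Let $H\subseteq\mathbb Z^k$ be scattered with total $\beta$. Let $m_1,\dots,m_k\in[k]$ and $\delta\in[\varepsilon,1]$. Consider the matrix*

$$\Phi(y,Y)=\sum_{\ell=1}^km_\ell\,\mathbf 1[y_\ell\notin Y_\ell]-\delta,\qquad y\in H,\quad Y\text{ avoids }\beta,\tag{9}$$

*with repeated columns removed. If $\Phi$ is a sum of $M$ nonnegative matrices of rank at most $D$, then $M\ge c|H|$.*

Subtracting $\beta$ from the last coordinate, we may assume that $\beta=0$. Let $\mathcal B$ be a blocker for which $H$ is scattered.

In Section 5.1, we build a signed test function that has negative correlation with $\Phi$. In Section 5.2, we show that its sum over any subset of $H$ has bounded expected negative part. Section 5.3 combines these facts. The test function depends only on $k$, $\varepsilon$ and $\mathcal B$, and there are finitely many blockers for each $k$.

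### 5.1 Building the Test Function

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. For $t\in\mathbb T$, let $\|t\|$ be the distance to the nearest integer. For $t\in\mathbb T^d$, put $\|t\|=\frac1d\sum_j\|t_j\|$.

The group $\Omega=\{z\in\mathbb T^k:\sum_\ell z_\ell=0\}$ is a torus with character group $L$. We view $z\in\Omega^d$ as an array with columns $z_1,\dots,z_d\in\Omega$ and rows $z^1,\dots,z^k\in\mathbb T^d$. The rows sum to zero. For $\xi\in L^d$ and a measure $\mu$ on $\Omega^d$, write

$$\xi\cdot z=\sum_j\xi_j\cdot z_j,\qquad\hat\mu(\xi)=\int\mathrm e(-\xi\cdot z)\,d\mu(z).$$

Integrals without a stated measure use Haar probability measure.

For a subspace $W\subseteq V$, let $W^\perp\subseteq\Omega$ be the annihilator of $W\cap L$, and let $\lambda_W$ be the Haar probability measure of $(W^\perp)^d$. Then $\hat\lambda_W(\xi)=\mathbf 1[\xi\in W^d]$.

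**Frequencies and constants.** Choose a nonnegative trigonometric polynomial $\psi$ on $\Omega$ with

$$\int\psi=1,\qquad\int\|z_\ell\|\,\psi(z)\le\frac1{20k}\quad\text{for all }\ell.$$

A product of Fejér kernels of high order in the first $k-1$ coordinates will do. Let $\Lambda\subseteq L$ be a finite set that contains $0$, all $1_\ell$, and the frequencies of $\psi$.

Let $\mathcal W$ consist of the subspaces that are spanned by subsets of $\Lambda-\Lambda$ and contain no triad of $\mathcal B$. Apply Proposition 8 to $\mathcal W$, and put

$$\eta=\frac{\varepsilon}{4k^22^{|\mathcal W|}},\qquad R=|\Lambda|^{|\Lambda|^{2k}},\qquad\alpha=\frac{\eta}{2R}.$$

None of these objects depends on $d$.

**Embedding in the torus.** Choose $d$ independent uniform characters $\chi_1,\dots,\chi_d:G\to\mathbb T$, and write $\chi=(\chi_1,\dots,\chi_d)$. Independently, for each $W\in\mathcal W$, draw $d^2$ independent points from $\lambda_W$, and let $\gamma_W$ be their empirical distribution. Let $\gamma$ be the convolution of all the $\gamma_W$. An *$\ell$-center* is a point $\chi(u)+z^\ell$, where $u\in U_\ell$ and $z$ is in the support of $\gamma$.

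For large $d$, the following hold with positive probability:

(a) $|\hat\gamma_W(\xi)|\le\alpha$ for all $W\in\mathcal W$ and $\xi\in\Lambda^d\setminus W^d$;

(b) $\|c_1+\dots+c_k\|\ge1/5$ whenever each $c_\ell$ is an $\ell$-center;

(c) $k^2\exp(-d/(50k^2))\le\varepsilon/4$.

Indeed, by Hoeffding's inequality, (a) fails with probability at most $4|\mathcal W||\Lambda|^d\exp(-\alpha^2d^2/4)$. For (b), there are at most $d^{2k|\mathcal W|}\prod_\ell|U_\ell|$ ways to index the centers. Each sum contains the term $\chi(u_1+\dots+u_k)$. By Proposition 8(ii), this term is uniform on $\mathbb T^d$, and it is independent of the other terms. The sum is therefore uniform, and its norm is below $1/5$ with probability at most $\exp(-d/50)$.

Fix $d$ and an outcome satisfying (a)–(c). Let $B_\ell\subseteq\mathbb T^d$ be the set of points within distance $1/(10k)$ of an $\ell$-center. By (b),

$$\|t_1+\dots+t_k\|\ge1/10\qquad\text{whenever }t_\ell\in B_\ell\text{ for all }\ell.\tag{10}$$

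**A signed measure.** Let $U$ be a subspace of some $W\in\mathcal W$. Define a probability measure $\mu_U$ on $\Omega^d$ as follows. Draw $\varphi_W$, and then draw the columns $z_j$ independently and uniformly subject to

$$\xi\cdot z_j=\chi_j(\varphi_W(\xi))\qquad\text{for all }\xi\in U\cap L.$$

These equations define a coset of $U^\perp$, because characters of $U\cap L$ extend to $L$. By Proposition 8(i), $\mu_U$ does not depend on the choice of $W$. Its Fourier coefficient at $\xi$ is $\mathbb E\,\mathrm e\big(-\sum_j\chi_j(\varphi_W(\xi_j))\big)$ if $\xi\in U^d$, and zero otherwise. Hence $\mu_U*\lambda_{W'}=\mu_{U\cap W'}$ for all $W'\in\mathcal W$.

Define

$$\nu=\sum_{\emptyset\ne\mathcal J\subseteq\mathcal W}(-1)^{|\mathcal J|+1}\mu_{\bigcap\mathcal J},\qquad\bar\nu=\sum_{\emptyset\ne\mathcal J\subseteq\mathcal W}\mu_{\bigcap\mathcal J}.$$

In $\nu*\lambda_W$, the terms for $\mathcal J$ and $\mathcal J\cup\{W\}$ cancel whenever $\mathcal J$ is nonempty and $W\notin\mathcal J$. So

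$$\nu*\lambda_W=\mu_W\qquad\text{for all }W\in\mathcal W.\tag{11}$$

In particular, $\nu$ has total mass 1. With $\Psi(z)=\prod_j\psi(z_j)$, the test function is

$$w=(\nu+\eta\bar\nu)*\gamma*\Psi+\eta.$$

It is a real trigonometric polynomial with frequencies in $\Lambda^d$.

**Lemma 11.** *The function $F(z)=\sum_\ell m_\ell\mathbf 1[z^\ell\notin B_\ell]-\delta$ satisfies $0\le F\le k^2$ on $\Omega^d$, and $\int wF\le-\varepsilon/2$.*

*Proof.* The rows of $z$ sum to zero, so the bounds on $F$ follow from (10).

For $W=\mathbb Q1_\ell$, the function $\mathbf 1[z^\ell\notin B_\ell]$ is invariant under $(W^\perp)^d$. By (11), its integral against $\nu*\gamma*\Psi$ equals its integral against $\mu_W*\gamma*\Psi$. Under the latter distribution, $z^\ell$ is an $\ell$-center plus noise. The noise has $d$ independent coordinates, each of expected norm at most $1/(20k)$. By Hoeffding's inequality, the integral is at most $\exp(-d/(50k^2))$.

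By (c), the term $\nu*\gamma*\Psi$ therefore contributes at most $\varepsilon/4-\delta$ to $\int wF$. The rest of $w$ is nonnegative and has integral $\eta2^{|\mathcal W|}$, so it contributes at most $\varepsilon/4$. Since $\delta\ge\varepsilon$, the result follows. □

### 5.2 Sums of the Test Function over Subsets

Draw $\theta\in\mathbb T^d$ and $s\in\Omega^d$ independently and uniformly. For $y\in H$, let $z(y)\in\Omega^d$ have columns $\theta_jy+s_j$. For $Z\subseteq H$, put

$$w(Z)=\sum_{y\in Z}w(z(y)).$$

**Lemma 12.** *Let $\emptyset\neq Z\subseteq H$, $W\in\mathcal W$ and $t\ge1$. Assume that every form in $W$ is constant on $Z$, and that every form in $(\Lambda-\Lambda)\setminus W$ takes each value at most $|Z|/t$ times on $Z$. Then $\Pr[w(Z)<0]\le C_1t^{-2k}$, where $C_1$ depends only on $k$ and $\varepsilon$.*

*Proof.* The proof has three steps.

*Step 1: Fourier classes.* Partition $\Lambda^d$ into classes modulo $W^d$. Let $w_\xi$ be the part of the Fourier expansion of $w$ that lies in the class of $\xi$. It is the convolution of $w$ with the complex measure $\mathrm e(\xi\cdot z)\,d\lambda_W(z)$. Put $\bar w=\bar\nu*\gamma*\Psi*\lambda_W\ge0$. We claim that

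$$w_0\ge\eta\bar w+\eta,\qquad|w_\xi|\le2\alpha\bar w\quad\text{for }\xi\in\Lambda^d\setminus W^d.\tag{12}$$

The first bound follows from (11). For the second, $\hat\gamma_W$ is constant on each coset of $(W\cap L)^d$. The convolution factor $\gamma_W$ in $w_\xi$ may thus be replaced with the scalar $\hat\gamma_W(\xi)$. Now take absolute values, and use (a), $|\nu+\eta\bar\nu|\le2\bar\nu$, and $\gamma_W*\lambda_W=\lambda_W$.

Fix $y^0\in Z$, and define

$$\rho(\xi)=\frac1{|Z|}\sum_{y\in Z}\mathrm e\Big(\sum_j\theta_j\,\xi_j\cdot(y-y^0)\Big).$$

This depends only on the class of $\xi$, and $|\rho(\xi)|\le1$. Summing over one representative of each class gives

$$w(Z)/|Z|=w_0(z(y^0))+\sum_{\xi\notin W^d}w_\xi(z(y^0))\,\rho(\xi).$$

Let $\alpha'=\eta/\sum_{\xi\in\Lambda^d}|\hat w(\xi)|$. Call a class other than that of zero *large* if $|\rho(\xi)|>\alpha'$. The classes that are not large contribute at most $\eta$ in absolute value. By (12), any $R$ large classes contribute at most $\eta\bar w(z(y^0))$. So $w(Z)<0$ is possible only if there are more than $R$ large classes.

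*Step 2: Free sequences.* Call a sequence $\xi^1,\dots,\xi^p\in\Lambda^d$ *free* if, for each $i$, there are coordinates $j,j'$ with

$$\xi^i_j-\xi^i_{j'}\notin W,\qquad\xi^{i'}_j=\xi^{i'}_{j'}\quad\text{for all }i'<i.$$

A free sequence of length less than $2k$ partitions $[d]$ into at most $|\Lambda|^{2k}$ blocks, according to the values of its members. A vector that does not extend the sequence is constant modulo $W$ on each block. Such vectors lie in at most $R$ classes. Therefore, if $w(Z)<0$, there is a free sequence of length $2k$ whose members all lie in large classes.

*Step 3: A moment bound.* Every fixed free sequence satisfies

$$\mathbb E\prod_{i=1}^p|\rho(\xi^i)|^2\le t^{-p}.\tag{13}$$

To see this, let $j,j'$ be the coordinates for $i=p$. Add a uniform $v\in\mathbb T$ to $\theta_j$ and subtract it from $\theta_{j'}$. This changes neither the distribution of $\theta$ nor the first $p-1$ factors. Expand the last factor as an average over pairs $y,y'\in Z$. Integration over $v$ removes all pairs except those with $(\xi^p_j-\xi^p_{j'})\cdot(y-y')=0$. These form a fraction at most $1/t$ of all pairs. Now (13) follows by induction.

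Markov's inequality and a union bound over free sequences give

$$\Pr[w(Z)<0]\le|\Lambda|^{2kd}(\alpha')^{-4k}\,t^{-2k}.\qquad\square$$

The next lemma is the only place where we use that $H$ is scattered.

**Lemma 13.** *There is $C_2$, depending only on $k$ and $\varepsilon$, such that $\mathbb E\max\{0,-w(Z)\}\le C_2$ for every $Z\subseteq H$.*

*Proof.* Suppose that $|Z|=N\ge2$, and put $t=N^{1/k}$. Consider the pairs $(W,Z')$ in which $W$ is spanned by a subset of $\Lambda-\Lambda$, $Z'\subseteq Z$, and all forms in $W$ are constant on $Z'$. Choose a pair that maximizes $|Z'|\,t^{\dim W}$.

Comparison with $(\{0\},Z)$ gives $|Z'|\ge N/t^{k-1}=t>1$. So $Z'$ has two distinct members, and they agree on every triad contained in $W$. Since $H$ is $\mathcal B$-scattered, $W\in\mathcal W$. By maximality, a form in $(\Lambda-\Lambda)\setminus W$ takes each value at most $|Z'|/t$ times on $Z'$. Lemma 12 now gives

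$$\mathbb E\max\{0,-w(Z')\}\le C_1\|w\|_\infty\frac{|Z'|}{N^2}\le C_1\|w\|_\infty\sum_{i=N-|Z'|+1}^N\frac1{i^2}.$$

Remove $Z'$ and repeat until at most one point remains. The ranges of summation are disjoint, so we may take $C_2=(2C_1+1)\|w\|_\infty$. □

### 5.3 Proof of Theorem 10

Let $\mathcal E$ be the event that $\|\theta_j\|\le1/(80k)$ for all $j$. Its probability is $p_0=(40k)^{-d}$. Define

$$Y_\ell=\{a\in\mathbb Z:\ a\theta+s^\ell\in B_\ell\}.$$

If $a_\ell\in Y_\ell$ for all $\ell$, then (10) gives $\|(\sum_\ell a_\ell)\theta\|\ge1/10$. On $\mathcal E$, this forces $|\sum_\ell a_\ell|\ge8k$. Thus, on $\mathcal E$, the tuple $Y$ avoids $0$ and $\Phi(y,Y)=F(z(y))$.

For a matrix $\Phi'$ with the same rows and columns as $\Phi$, put

$$\mathcal L(\Phi')=\sum_{y\in H}\mathbb E\big[\mathbf 1[\mathcal E]\,w(z(y))\,\Phi'(y,Y)\big].$$

For fixed $\theta$ and $y$, the point $z(y)$ is uniform on $\Omega^d$. Lemma 11 therefore gives

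$$\mathcal L(\Phi)\le-p_0\varepsilon|H|/2.\tag{14}$$

Next consider a matrix with entries $f(y)f'(Y)$, where $0\le f\le1$ and $0\le f'\le k^2$. The function $f$ is a convex combination of indicator functions of subsets of $H$. By Lemma 13,

$$\mathcal L(ff')\ge-k^2C_2.\tag{15}$$

Now let $\Phi=\Phi_1+\dots+\Phi_M$ be as in the theorem. We approximate each $\Phi_i$ by a bounded number of matrices of the kind used in (15). Measure a row $f'$ by the seminorm $|f'|_1=\mathbb E[\mathbf 1[\mathcal E]\,|f'(Y)|]$, and put $\kappa=\varepsilon/(4k^2\|w\|_\infty)$.

After normalization, the rows of $\Phi_i$ of positive seminorm lie in the unit ball of a normed space of dimension at most $D$. By the usual volume bound, they can be divided into at most $(1+4/\kappa)^D$ groups of diameter at most $\kappa$. In each group, select a row whose original seminorm is largest. Replace every row of the group with the nonnegative multiple of the selected row that has the same seminorm. Replace the rows of seminorm zero with zero.

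Each group now gives a matrix as in (15), because the entries of $\Phi_i$ are at most $k^2$. Let $\Phi'$ be the sum of these matrices over all groups and all $i$. Each row of each $\Phi_i$ has moved by at most $\kappa$ times its seminorm. Since the $\Phi_i$ are nonnegative,

$$|\mathcal L(\Phi')-\mathcal L(\Phi)|\le\kappa\|w\|_\infty\sum_{y\in H}|\Phi(y,\cdot)|_1\le p_0\varepsilon|H|/4.$$

Together with (14) and (15), this yields

$$M(1+4/\kappa)^Dk^2C_2\ge p_0\varepsilon|H|/4,$$

which proves the theorem. □

The case $k=3$ already shows that auxiliary variables cannot shorten the superadditivity conditions between three functions by more than a constant factor, whatever their domains are.

**Corollary 14.** *Let $E_1,E_2,E_3\subseteq\mathbb Z^m$ be finite, and let $T=\{(u,v)\in E_1\times E_2:u+v\in E_3\}$. Let $Q$ be the cone of triples of functions $g_i:E_i\to\mathbb R$ with*

$$g_1(u)+g_2(v)\le g_3(u+v)\qquad\text{for all }(u,v)\in T.$$

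*Then $\operatorname{xc}_D(Q)\ge c|T|$, where $c>0$ depends only on $D$.*

*Proof.* Let $\Gamma:\mathbb Z^m\to\mathbb Z$ be linear and injective on $E_1\cup E_2$. The vectors $(\Gamma u,\Gamma v,-\Gamma(u+v))$ form a scattered set of size $|T|$. If $Y$ avoids $0$, the functions

$$g_1(u)=-\mathbf 1[\Gamma u\notin Y_1],\qquad g_2(v)=-\mathbf 1[\Gamma v\notin Y_2],\qquad g_3(v)=\mathbf 1[-\Gamma v\notin Y_3]-1$$

give a point of $Q$. At these points, the slacks of the defining inequalities form the transpose of (9), with $m_\ell=\delta=1$. Apply Proposition 2 and Theorem 10. □

## 6 Optimality of Superadditive Formulations for $PS$ and $PS_r$

In this section, we realize (9) as a slack matrix in each of our settings. The upper bounds in Theorems 3 and 5 were proven in Proposition 1.

We first account for the term $n$. We can choose at least $n/K$ solutions in turn, each positive in a variable in which all earlier ones vanish. The slack matrix of the inequalities $x_j\ge0$ thus has rank at least $n/K$. By Proposition 2,

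$$n\le K(D+1)\operatorname{xc}_D(PS).\tag{16}$$

The same bound holds for $PS_r$ with $K=r$.

### 6.1 Equality Knapsacks

*Proof of Theorem 3.* By Proposition 7 and (16), it is enough to show that $|H|=O(\operatorname{xc}_D(PS))$ for every scattered set $H\subseteq Z_k$. Represent each member of $H$ by one vertex $x$. We will find a face that contains a constant fraction of these vertices and on which (9) is a slack matrix. All fractions below depend only on $K$.

Let $j_1<\dots<j_q$ be the support of $x$. Put $p^0=(x_{j_1},\dots,x_{j_q})$ and

$$\mathcal P=\Big\{p\in\mathbb Z^q_+:\ \sum_ip_i\le K,\ \sum_ip_ia_{j_i}=\beta\Big\}.$$

There are boundedly many possibilities for $(q,p^0,\mathcal P)$, so we keep a constant fraction of the vertices for which this triple is the same. The polytope $\operatorname{conv}(\mathcal P)$ is a copy of the face of $PS$ on which the variables outside the support of $x$ vanish. Hence $p^0$ is one of its vertices. Choose $\pi\in\mathbb R^q$ with $\pi p>\pi p^0$ for all $p\in\mathcal P\setminus\{p^0\}$.

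Color the variables at random with $q$ colors, as in [2]. For some coloring, a fraction at least $q^{-q}$ of the remaining vertices have $j_i$ colored $i$ for all $i$. Keep these vertices.

Put $\rho=1/(4(K+1)^K)$. For a fixed vertex and a uniform $\theta\in\mathbb T$, with probability at least $1/2$,

$$\Big\|\theta\Big(\sum_ip_ia_{j_i}-\beta\Big)\Big\|\ge\rho\qquad\text{for all }p\in\mathbb Z^q_+\setminus\mathcal P\text{ with }\sum_ip_i\le K.\tag{17}$$

Fix $\theta$ for which (17) holds for at least half of the remaining vertices, and keep those. Cut $\mathbb T$ into $\lceil 2K/\rho\rceil$ equal arcs. Keep a constant fraction of the vertices for which, for each $i$, the points $\theta a_{j_i}$ lie in the same arc. Let $H'\subseteq H$ correspond to the vertices now left, and let $N_i'$ be the set of their indices $j_i$. The coloring makes the sets $N'_i$ disjoint.

Let $x'\in S$ be supported in $\bigcup_iN'_i$, and put $p_i=x'(N'_i)$. For any vertex that was kept,

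$$\Big\|\theta\Big(\sum_ip_ia_{j_i}-\beta\Big)\Big\|=\Big\|\sum_i\sum_{j\in N'_i}x'_j\,\theta(a_{j_i}-a_j)\Big\|\le\rho/2.$$

So $p\in\mathcal P$ by (17). Consequently, the equations

$$x'_j=0\quad\text{for }j\notin\bigcup_iN'_i,\qquad\sum_i\pi_ix'(N'_i)=\pi p^0$$

define a face $P'$ of $PS$. This face contains the vertices that were kept, and every integer solution in it has $x'(N'_i)=p^0_i$ for all $i$. Since equations are free, $\operatorname{xc}_D(P')\le\operatorname{xc}_D(PS)$.

Divide $[k]$ into consecutive blocks $I_1,\dots,I_q$ of sizes $p^0_1,\dots,p^0_q$. If $Y$ avoids $\beta$, the inequality

$$\sum_{i=1}^q\sum_{j\in N'_i}\Big(\sum_{\ell\in I_i}\mathbf 1[a_j\notin Y_\ell]\Big)x'_j\ge1\tag{18}$$

is valid for $P'$. Indeed, the items of a solution with left side zero would form a member of $Y_1\times\dots\times Y_k$ with total $\beta$.

At the vertices that were kept, the slacks of (18) form the matrix (9) for $H'$, with $\delta=1$ and $m_\ell=p^0_i$ for $\ell\in I_i$. The set $H'$ is scattered. Proposition 2 and Theorem 10 give $\operatorname{xc}_D(P')=\Omega(|H'|)=\Omega(|H|)$. □

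The proof also gives a combinatorial formula and an algorithm.

**Corollary 15.** *For fixed $K$, every set (1) satisfies $\operatorname{xc}(PS)=\Theta(n+h)$. A linear extended formulation with $O(\operatorname{xc}(PS))$ inequalities can be computed in polynomial time.*

*Proof.* Propositions 1 and 7 give $\operatorname{xc}(PS)=O(n+h)$, and the reverse bound has just been shown. For fixed $K$, the solutions and the vertices can be listed in polynomial time. The maximal sets in Proposition 6 can be found greedily. They give $O(n+h)$ conditions, from which we form (3). □

*Proof of Theorem 4.* Number the variables group by group. Every solution is a vertex with $r$ items, and $y(x)_i$ is the weight chosen in $N_i$. Proposition 7 gives $\sigma=O(h(Z_r))$.

Let $H\subseteq Z_r$ be scattered and let $Y$ avoid $\beta$. Put $\alpha_j=\mathbf 1[a_j\notin Y_i]$ for $j\in N_i$. Then $\min_{x\in S}\alpha x\ge1$, so $\alpha x\ge\varepsilon$ is valid for $Q$. At solutions representing $H$, the slacks of these inequalities form (9) with $m_\ell=1$ and $\delta=\varepsilon$. Proposition 2 and Theorem 10 complete the proof. □

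### 6.2 The $0-1$ Knapsack Inequality with GUBs

The solutions of $S_r$ do not have a common total weight. We therefore classify them by the order of magnitude of their unused capacity and round the weights at that scale.

*Proof of Theorem 5.* Let $M=\operatorname{xc}_D(PS_r)$. For $t\in\{1,2,4,\dots\}$ and $x\in S_r$, define

$$y^t_i(x)=\sum_{j\in N_i}\lceil a_j/t\rceil x_j,\qquad q_t(x)=\lfloor b/t\rfloor-\sum_{i=1}^ry^t_i(x).$$

The unused capacity $q_1(x)$ lies between $0$ and $(r+1)\Delta$, and

$$q_1(x)/t-(r+1)\le q_t(x)\le q_1(x)/t.\tag{19}$$

Take the least $t$ with $q_1(x)/t\le2r+2$. Then $t\le\Delta$. If $t>1$, we also have $q_1(x)/t>r+1$. In either case, $0\le q_t(x)\le2r+2$. So $S_r$ is covered by the $O(\log\Delta)$ sets

$$S^{t,q}=\{x\in S_r:q_t(x)=q\},\qquad t\le\Delta,\quad q\in\{0,\dots,2r+2\}.$$

Fix $t$ and $q$. The set $Z=\{y^t(x):x\in S^{t,q}\}$ has common total $\beta=\lfloor b/t\rfloor-q$. We claim that, whenever $Y$ avoids $\beta$,

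$$\sum_{i=1}^r\mathbf 1[y^t_i(x)\notin Y_i]+\frac{q_t(x)+r+1}{8r}\ge1\qquad\text{for all }x\in S_r.\tag{20}$$

By (19), $q_t(x)\ge-(r+1)$, so the second term is nonnegative. It remains to consider the case where the first sum is zero. Then $|q_t(x)-q|\ge8r$. Since $q-q_t(x)\le3r+3<8r$, we obtain $q_t(x)\ge8r$, which proves the claim.

Because each group contributes at most one item, the left side of (20) agrees on $S_r$ with an affine function of $x$. On $S^{t,q}$, the slack of (20) has the form (9), with $m_\ell=1$ and

$$\delta=1-\frac{q+r+1}{8r}\in[1/2,1].$$

Proposition 2 and Theorem 10 give $h(Z)=O(M)$.

Apply Proposition 6 to $Z$ with $u(I,s)=(ts,\sum_{i\in I}e_i)$. Add the following $n+r+1$ conditions, each of which has a zero summand:

$$g(a_j,e_i)\le g\big(t\lceil a_j/t\rceil,e_i\big)\quad(j\in N_i),\qquad0\le g(0,e_i),\qquad g(t\beta,1,\dots,1)\le g(b,1,\dots,1).$$

Together, these $O(M+n)$ conditions imply

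$$\sum_i\sum_{j\in N_i}g(a_j,e_i)x_j\le g(b,1,\dots,1)\qquad\text{for all }x\in S^{t,q}.$$

Taking the union over $t$ and $q$, and using (16), we obtain $\sigma=O(M\log\Delta)$ and $n=O(M)$. □

## 7 Conclusion

For integer equality knapsacks of bounded cardinality, we have shown that three quantities agree up to constant factors on every instance:

- the number of variables plus the least number of superadditivity conditions;
- the size of a smallest linear extended formulation;
- the size of a smallest formulation with convex constraints of bounded dimension.

For $0-1$ knapsack inequalities whose variables are partitioned into a fixed number $r\ge 3$ of GUBs, they agree up to a logarithmic factor. On these sets, shortening the list of conditions, as Zeng and Richard [24] proposed, is therefore essentially the same problem as finding a small formulation.

The results have limits. Our constants deteriorate very quickly with $K$, because Section 4 iterates an exponential construction, while Example 1 forces only an exponential loss. We do not know whether the factor $\log\Delta$ in Theorem 5 is necessary. We also leave open $0-1$ sets with cardinality bounds $K_i\ge2$ in which the bounds $x_j\le1$ are not implied by the other constraints, as well as semidefinite formulations with blocks of unbounded order.
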